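# Limits of Cache-Aided Coded Multicast with Inexact Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When library files are correlated, a receiver often stores a packet that is close, but not equal, to one that another receiver wants. We ask whether such packets can enlarge the coded multicast gain. The library consists of independent families of files, each with a strictly positive joint distribution. Caches are uncoded and delivery is arbitrary. For requests in distinct families, the gain is shown to exceed the largest number of exact copies of a packet by at most a constant that depends on the distribution. We then consider random caching of a fraction $p_1$ of one file per family and a fraction $p_2\le p_1$ of the others. Under uniform demands, we find the exact single-letter limit of the optimal rate as the numbers of receivers and families grow. This limit is not determined by the joint entropies of the files. For binary files that are noisy versions of one original, and a stated range of cache sizes, we also determine the rate of finite networks within a universal factor.

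## I. Introduction

A coded multicast message serves many receivers at once because each of them can cancel the unwanted terms using its cache [2], [3]. For independent files and uncoded caches, the optimal rate is known [4], [5]. Hassanzadeh, Tulino, Llorca and Erkip [1] extended the approach to correlated files. Their scheme, CA-RAP/CM, caches packets at random and colors a clustered conflict graph. It may replace a requested packet by a $\delta$-correlated substitute, and it then sends each receiver its own refinement.

That graph treats correlation asymmetrically. A correlated packet may stand in for a *wanted* packet, but only an exact copy may cancel an *unwanted* one. In this paper, we ask whether this restriction belongs to the scheme or to the problem. If every packet has $G$ nearly identical versions, about $G$ times as many receivers nearly know it. The sender also knows exactly where the versions differ. One might therefore expect a $G$-fold multicast gain from a better code.

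We study libraries made of independent families of $G$ files, with a strictly positive joint distribution within each family. The results are as follows.

- We determine the optimal delivery rate for the random caches of [1], under uniform demands, in the limit of many receivers and families (Theorem 1). One file per family may be cached more heavily than the others, which share a common fraction. If all fractions equal $p$, the limit is the largest conditional entropy of a file given one cache, divided by $p$. Correlation then gives a local gain only.
- We locate the network size at which the $G$-fold gain disappears (Theorem 2). Let the files be independent $\varepsilon$-noisy versions of a binary original, and let $n$ receivers request from distinct families. If $G^2p\le1$ and $np\ge\log G$, the optimal rate is within a universal factor of $\big(1/G+h(\min\{np\varepsilon,1/2\})\big)/p$.
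- For any uncoded placement with at most $t$ copies of each packet, and requests in distinct families, the multicast gain is at most $t+\kappa$ (Theorem 3). Here $\kappa$ depends only on the source distribution.

Earlier optimality results for correlated files cover two files, three files with two receivers [6], or files built from exactly shared blocks [7], [8]. We show that shared blocks and noisy versions behave differently even when all their joint entropies agree. Sun and Jafar [9] found a dependence on more than entropies in two-user computation broadcast. Blind index coding [10] uses strong data processing, but its sender does not know the side information. Codes for erroneous side information are studied in [11]. To our knowledge, no earlier converse gives the limit found here. The phenomenon is related to the Gács–Körner theorem that noisy copies have no extractable common part [12].

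Sec. II sets up the model. Sec. III presents the delivery scheme and states its performance, and Sec. IV proves the converses. Secs. V and VI contain examples and concluding remarks.

## II. Network Model and Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are binary, $h$ is the binary entropy function, and $x*y=x(1-y)+y(1-x)$.

A sender reaches $n$ receivers over a shared error-free link. Its library has $J$ families of $G\ge2$ files, each file having $F$ symbols. Family $j$ is denoted by $W_j$, and its $g$th file by $W_{j,g}$. A *position* $(j,i)$ holds the $i$th symbols of the $G$ files of family $j$. The tuples at different positions are independent copies of $V=(V_1,\dots,V_G)\sim P$. The alphabet $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_G$ is finite, and **$P(v)>0$ for all $v\in\mathcal V$**. We put $\kappa=P_{\max}/P_{\min}$.

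A caching scheme has the following parts.

- **Cache Encoder:** Each file is cut into $B$ packets of $F/B$ consecutive symbols. The cache $Z_u$ of receiver $u$ is a set of packets, specified by a configuration $\mathbf C$. Under *CA-RAP placement*, receiver $u$ stores a uniformly random set of $p_gB$ packets of $W_{j,g}$, independently over $u,j,g$. The fractions $p_g\in(0,1)$ are rational, and they correspond to $p_fM$ in [1].
- **Multicast Encoder:** Given $\mathbf C$ and the demand $\mathbf f=(f_1,\dots,f_n)$, the sender transmits a binary string $X$, which may be any function of the library.
- **Multicast Decoders:** Receiver $u$ estimates $W_{f_u}$ from $(X,Z_u)$. All receivers know $\mathbf C$ and $\mathbf f$.

**Definition 1.** $R(\mathbf C,\mathbf f)$ is the infimum of the rates $R$ for which codes of expected length $RF+o(F)$ achieve vanishing error probability, averaged over the library, as $F\to\infty$. Under CA-RAP placement,
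$$R^*(\mathbf f)=\limsup_{B\to\infty}\mathbb E_{\mathbf C}\,R(\mathbf C,\mathbf f),$$
where $B$ ranges over the values that make every $p_gB$ an integer.

Throughout, $A\subseteq[G]$ is a random set that contains each $g$ independently with probability $p_g$ and is independent of $V$. The variable $O=(A,V_A)$ describes what one cache holds at one position.

## III. Helper-Based Coded Multicast Delivery

We begin with an example of the difficulty.

**Example 1.** Let $G=2$ and $p_1=p_2=p$, with uniform binary files. If the two files are identical, each packet is known to a fraction $2p-p^2$ of the receivers. Now let them differ at each position with probability $\varepsilon$. A receiver that subtracts $s$ inexact copies from an XOR is left with errors of probability $(1-(1-2\varepsilon)^s)/2$, which tends to $1/2$ as the multicast groups grow. This rules out the plain XOR, but it says nothing about other codes.

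Our scheme XORs only messages that the other receivers can compute exactly.

### A. Multicasting Computable Messages

The *pattern* of a position is $(A_1,\dots,A_n)$, where $A_v$ lists the files that receiver $v$ stores there. The $A_v$ are independent copies of $A$. The positions of a family that share a pattern form a *class*. The relative size of a class has variance $O(1/B)$, so it converges to the probability of its pattern. The next lemma adapts the delivery procedure of [3], and it does not use positivity of $P$.

**Lemma 1.** *Suppose that, on each class of its requested family, receiver $u$ needs a message of $r_u(A_u)$ bits per position, where $\mathbb E\,r_u(A)\le r$. Suppose that every $v\ne u$ with $A_v\in\mathcal A_u$ can compute this message with vanishing error probability, where $\mathbb P(A\in\mathcal A_u)\ge\pi>0$. Then all messages can be delivered at expected rate $r/\pi+o(1)$ as $B\to\infty$.*

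*Proof.* Let $s=\pi/\mathbb P(A\in\mathcal A_u)$. On a given class, let $N=\{v\ne u:A_v\in\mathcal A_u\}$. Split the message into pieces labelled by the sets $N'\subseteq N$, with relative sizes $s^{|N'|}(1-s)^{|N\setminus N'|}$. By independence of the $A_v$, the pieces of $u$ with label $N'$ have total rate at most
$$r\pi^{|N'|}(1-\pi)^{n-1-|N'|}+o(1).$$
For every nonempty $\mathcal T\subseteq[n]$, send the zero-padded XOR, over $u\in\mathcal T$, of the concatenated pieces of $u$ labelled $\mathcal T\setminus\{u\}$. Each member of $\mathcal T$ can cancel the other terms. The total rate is at most $r(1-(1-\pi)^n)/\pi+o(1)$. ∎

### B. Helper and Refinement Messages

Assume that $p_1\ge p_2=\dots=p_G$. By Lemma 1, a bit computed from the first file of a family costs at most $1/p_1$. A bit computed from any single file costs at most $1/p_2$. We therefore send a lossy description of the first file as a helper, followed by a refinement, and multicast both. The relevant region is that of Wyner, Ahlswede and Körner [13], with the cache as side information.

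**Definition 2.** $\mathcal R_g$ is the closure of the set of pairs $(a,b)$ such that
$$a\ge I(U;V_1\mid O),\qquad b\ge H(V_g\mid U,O)$$
for some finite random variable $U$ with $U-(A,V_1)-V$ a Markov chain. Set
$$R_\infty=\min\Big\{\frac a{p_1}+\frac b{p_2}:(a,b)\in\bigcap_{g\in[G]}\mathcal R_g\Big\}.$$

Fix a minimizing pair $(a,b)$. Consider a receiver $u$ that wants a file with index $g$, and choose $U$ that attains $(a,b)$ in $\mathcal R_g$ up to an arbitrarily small slack. On each class, form two messages by standard Wyner–Ziv coding and binning [14]:

1. The *helper message* is computed from the first file alone and has rate $I(U;V_1\mid V_A,A=A_u)$. It lets $u$ recover a $U$-sequence jointly typical with the source.
2. The *refinement message* is a bin index of the requested file and has rate $H(V_g\mid U,V_A,A=A_u)$. It then lets $u$ recover that file.

Applying Lemma 1 to the two kinds of messages, with $\pi=p_1$ and $\pi=p_2$, gives
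$$R^*(\mathbf f)\le R_\infty\qquad\text{for all }n,\ J\text{ and }\mathbf f.\tag{1}$$

### C. Performance

**Theorem 1.** *Fix a strictly positive $P$ and CA-RAP fractions $p_1\ge p_2=\dots=p_G$. If the demands are independent and uniform over the library, then*
$$\lim_{\min\{n,J\}\to\infty}\mathbb E\,R^*(\mathbf f)=R_\infty .$$
*The worst-case rate $\max_{\mathbf f}R^*(\mathbf f)$ has the same limit.*

Achievability is (1), and the converse is proved in Sec. IV-B.

**Corollary 1.** *If all fractions equal $p$, then $R_\infty=\max_gH(V_g\mid O)/p$.*

*Proof.* By data processing, every point of $\mathcal R_g$ satisfies $a+b\ge H(V_g\mid O)$. Taking $U$ constant shows that $(0,\max_gH(V_g\mid O))$ lies in every region. ∎

The next result applies to finite networks.

**Theorem 2.** *Let $V_g=\Theta\oplus N_g$, where $\Theta$ is a uniform bit and the $N_g$ are independent Bernoulli$(\varepsilon)$ noises, $0<\varepsilon\le1/2$. Let all CA-RAP fractions equal $p$, with $G^2p\le1$ and $np\ge\log G$. If the $n$ receivers request files from distinct families, then*
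$$c\,\Phi\le R^*(\mathbf f)\le3\Phi,\qquad \Phi=\frac1p\Big(\frac1G+h\big(\min\{np\varepsilon,\tfrac12\}\big)\Big),$$
*where $c>0$ is a universal constant.*

*Proof of the upper bound.* Let $x=np\varepsilon$. If $x\ge1/2$, Lemma 1 delivers the requested files at rate $1/p$.

Otherwise, on each class, quantize the requested file using a binary symmetric test channel with crossover $x$. Send a Wyner–Ziv bin index of the quantization codeword without any XOR. By concavity of $h$, its rate per request is
$$h\big(x*(\varepsilon*\varepsilon)\big)-h(x)\le2\varepsilon\log(1/x).$$
Every receiver that stores *some* file of the family on this class now recovers the codeword exactly. This step is the common-randomness construction of [15].

Since $Gp\le1/2$, Lemma 1 delivers the codewords to the requesters with $r=1$ and $\pi=1-(1-p)^G\ge3Gp/4$. It delivers the remaining bin indices of the requested files with $r=h(x)$ and $\pi=p$. The total rate is at most
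$$2n\varepsilon\log\frac1x+\frac4{3Gp}+\frac{h(x)}p\le3\Phi .\qquad∎$$

The lower bound is proved in Sec. IV-C.

## IV. Converse Bounds

In each proof we select receivers that request from distinct families, and relabel so that receiver $u$ requests from family $u$. Let $W$ denote the selected families. We append all other families to $X$ and delete them from the caches. Those families are independent of $W$, so a code of rate $R$ still satisfies
$$I(X;W)\le RF+o(F),\qquad H(W_{f_u}\mid X,Z_u)=o(F).\tag{2}$$

We use the following form of the Han–Shearer inequalities (see [16]).

**Lemma 2.** *Let $\xi_1,\xi_2,\dots$ be finitely many variables that are conditionally independent given $\Sigma$, with $H(\xi_i\mid\Sigma)\le\gamma$. For any $Q$, put $w_i=I(Q;\xi_i\mid\Sigma,\xi_{<i})$. Then $I(Q;\xi_D\mid\Sigma)\le\sum_{i\in D}w_i$ for every set $D$. If each $i$ lies in at most $d_i$ of the sets $D_u$, then for every $\tau\ge0$,*
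$$\sum_uI(Q;\xi_{D_u}\mid\Sigma)\le\tau I(Q;\xi\mid\Sigma)+\gamma\sum_i(d_i-\tau)_+ .\tag{3}$$

*Proof.* By conditional independence, conditioning on further $\xi_j$ with $j\neq i$ can only increase the information between $Q$ and $\xi_i$. The chain rule gives the first claim. For (3), use $\sum_iw_i=I(Q;\xi\mid\Sigma)$ and $0\le w_i\le\gamma$. ∎

### A. A Bound on the Multicast Gain

We introduce a variable that makes the sources conditionally independent, a device familiar from multiterminal source coding [17]. Independently at each position, erase the tuple $v$ with probability $P_{\min}/P(v)$, and keep it otherwise. Call the result $S$. Write $S_u$ for its part in family $u$ and $S_{-u}$ for the rest. Then $S-W-X$ is a Markov chain, and $S$ has two properties.

- An erased tuple is uniform on $\mathcal V$. Hence *all symbols of $W$ are independent given $S$*.
- Whatever its value, a tuple is erased with probability at least $1/\kappa$.

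The second property implies that $S_{-u}$ is of little use for canceling interference. The proof is the usual erasure argument for strong data processing.

**Lemma 3.** *Let $T$ be either a constant or the collection of first files of the selected families. Then*
$$I(W_u;X\mid S_{-u},T)\le\kappa I(W_u;X\mid S,T),$$
$$\sum_uI(W_u;X\mid S,T)\le I(W;X\mid S,T).$$

*Proof.* Fix the value of $T$. The positions remain independent. Put $Q=(X,S_{-u})$.

We can generate $S_u$ in two rounds. The first erases each position with probability $1/\kappa$, independently of everything else. The second erases each survivor with a probability that depends only on its value. Data processing and Lemma 2, averaged over the survivors of the first round, give
$$I(Q;S_u)\le(1-1/\kappa)\,I(Q;W_u).$$
Since the families are independent,
$$I(W_u;X\mid S)=I(Q;W_u)-I(Q;S_u)\ge\frac{I(Q;W_u)}\kappa=\frac{I(W_u;X\mid S_{-u})}\kappa .$$
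The second claim is (3) for disjoint sets with $\tau=1$. ∎

**Theorem 3.** *Let $P$ be strictly positive and let $\mathbf C$ be any uncoded configuration. Suppose that $k$ receivers request files from distinct families, and that no packet is stored by more than $t$ of them. Then*
$$R(\mathbf C,\mathbf f)\ge\frac1{t+\kappa}\sum_{u=1}^k\frac{H(W_{f_u}\mid Z_u)}F .$$

*Proof.* Let $Z_u^-$ be the part of $Z_u$ outside family $u$. By (2), up to $o(F)$,
$$\begin{aligned}
H(W_{f_u}\mid Z_u)&\le I(W_u;X,Z_u^-,S_{-u})\\
&=I(W_u;X\mid S_{-u})+I(W_u;Z_u^-\mid X,S_{-u}).
\end{aligned}$$
The pair $(W_u,S_u)$ is independent of $(Z_u^-,S_{-u})$, so
$$I(W_u;Z_u^-\mid X,S_{-u})\le I(W_u,S_u,X;Z_u^-\mid S_{-u})=I(X;Z_u^-\mid S,W_u).\tag{4}$$
Lemma 3 and the chain rule now give
$$H(W_{f_u}\mid Z_u)\le(\kappa-1)I(X;W_u\mid S)+I(X;Z_u^-,W_u\mid S)+o(F).$$
Each symbol belongs to at most $t+1$ of the collections $(Z_u^-,W_u)$. Summing over $u$ and applying (3) bounds the right side by $(t+\kappa)I(X;W\mid S)+o(F)$. Finally, $I(X;W\mid S)\le I(X;W)$. ∎

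*Remark 1.* For independent uniform files, $\kappa=1$, and the bound is the gain $t+1$ achieved in [2]. For the pair in Example 1 with $\varepsilon\le1/2$, we have $\kappa=(1-\varepsilon)/\varepsilon$.

### B. Converse for Theorem 1

We need a single-letter bound that tolerates an approximate Markov chain. The next lemma concerns one family.

**Lemma 4.** *Let $\mathbf V$ consist of $F$ independent tuples with law $P$. Let $\mathbf T$ and $\mathbf W$ be its first and $g$th files, and let $\mathbf O$ consist of the symbols indexed by fixed sets $A_1,\dots,A_F\subseteq[G]$. Let $Q$ be finite, with $I(\mathbf V;Q\mid\mathbf T)=\Delta F$. Then there are finite test channels $U_i-V_1-V$, $i\in[F]$, with*
$$\sum_iI(U_i;V_1\mid V_{A_i})\le I(\mathbf T;Q),$$
$$\sum_iH(V_g\mid U_i,V_{A_i})\le H(\mathbf W\mid Q,\mathbf O)+2(2+\log|\mathcal V|)\Delta^{1/4}F .$$

*Proof.* Given $(Q,\mathbf T)$, the law of $\mathbf V$ has mean divergence $\Delta F$ from the product law $P(\cdot\mid\mathbf T)$. Marton's inequality [18] states that a law with divergence $D$ nats from a product law on $F$ coordinates can be coupled to it with mean Hamming distance at most $\sqrt{FD/2}$.

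We thus obtain $\tilde{\mathbf V}\sim P^{\otimes F}$, with the same first file $\mathbf T$, such that $Q-\mathbf T-\tilde{\mathbf V}$ is a Markov chain. It differs from $\mathbf V$ in a mean fraction $\eta\le\sqrt\Delta$ of the positions. By Fano's inequality and $h(\eta)\le2\sqrt\eta$, both $H(\tilde{\mathbf W}\mid\mathbf W)$ and $H(\mathbf O\mid\tilde{\mathbf O})$ are at most $(2+\log|\mathcal V|)\Delta^{1/4}F$. Moreover,
$$H(\tilde{\mathbf W}\mid Q,\tilde{\mathbf O})\le H(\mathbf W\mid Q,\mathbf O)+H(\tilde{\mathbf W}\mid\mathbf W)+H(\mathbf O\mid\tilde{\mathbf O}).$$

Take $U_i=(Q,\tilde{\mathbf V}_{<i},\tilde{\mathbf O}_{>i})$, where subscripts denote positions. Then $U_i-\mathbf T_i-\tilde{\mathbf V}_i$ is a Markov chain, and the chain rule gives
$$\sum_iI(U_i;\mathbf T_i\mid\tilde{\mathbf O}_i)=I(Q;\tilde{\mathbf V}\mid\tilde{\mathbf O})\le I(Q;\mathbf T),$$
$$\sum_iH(\tilde{\mathbf W}_i\mid U_i,\tilde{\mathbf O}_i)\le H(\tilde{\mathbf W}\mid Q,\tilde{\mathbf O}).\qquad∎$$

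*Proof of Theorem 1.* Fix $k$. As $\min\{n,J\}\to\infty$, with probability tending to one the demand contains $Gk$ receivers in distinct families, $k$ for each file index $g$. Fix such a demand and select these receivers. Fix $B$, and choose a nearly optimal code for each of the finitely many configurations.

*1) Splitting the codeword.* Let $T_u$ be the first file of family $u$, and let $T$ collect these files. Define
$$L_1=I(X;T\mid S),\qquad L_2=I(X;W\mid S,T),\qquad \ell_r=\mathbb E_{\mathbf C}L_r/F .$$
Since $L_1+L_2\le I(X;W)$, it suffices to bound $\ell_1+\ell_2$ from below. We may assume that $\ell_1+\ell_2\le R_\infty$.

*2) Extracting a helper.* Split $Z_u^-$ into its first-file symbols $Z_u'$ and its other symbols $Z_u''$. Let $O_u$ be the part of $Z_u$ in family $u$. Put $Q_u=(X,S_{-u},Z_u')$ and
$$a_u=I(T_u;Q_u),\qquad b_u=H(W_{f_u}\mid Q_u,O_u),\qquad \Delta_u=I(W_u;Q_u\mid T_u).$$
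We claim that
$$a_u\le I(W_u;X\mid S_{-u})+I(X;Z_u',T_u\mid S),\tag{5}$$
$$b_u\le I(X;Z_u'',W_u\mid S,T)+o(F),\tag{6}$$
$$\Delta_u\le I(W_u;X\mid S_{-u},T).\tag{7}$$

For (5), write $a_u=I(T_u;X\mid S_{-u})+I(T_u;Z_u'\mid X,S_{-u})$ and treat the last term as in (4).

For (6), inequality (2) gives $b_u\le I(W_u;Z_u''\mid Q_u)+o(F)$. As in (4), this mutual information is at most $I(X;Z_u''\mid S,W_u,Z_u')$. The symbols are independent given $S$, so conditioning on the rest of $T$ can only increase it.

For (7), enlarge $Z_u'$ to all first files outside family $u$, and use independence of the families.

*3) Averaging.* Fix $g$ and sum (5)–(7) over the $k$ receivers with index $g$. Lemma 3 bounds the terms conditioned on $S_{-u}$.

A first-file symbol occurs in at most $1+\mathrm{Bin}(k,p_1)$ of the collections $(Z_u',T_u)$. Any other symbol occurs in at most $1+\mathrm{Bin}(k,p_2)$ of the collections $(Z_u'',W_u)$. Apply (3) with $\Sigma=S$ in the first case and $\Sigma=(S,T)$ in the second, taking $\tau=1+kp_r+k^{2/3}$. Hoeffding's inequality gives $\mathbb E(d_i-\tau)_+\le ke^{-2k^{1/3}}$, and there are $G^2kF$ symbols.

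Let a bar denote the average over $\mathbf C$ and these $k$ receivers, divided by $F$. As $F\to\infty$,
$$\bar a\le p_1\ell_1+e_k,\qquad \bar b\le p_2\ell_2+e_k+o(1),\qquad\bar\Delta\le e_k,$$
where
$$e_k=\frac{\kappa+1+k^{2/3}}kR_\infty+G^2ke^{-2k^{1/3}}\log|\mathcal V|\ \longrightarrow\ 0 .$$

*4) Single-letterization.* Apply Lemma 4 to each $Q_u$. Draw $\mathbf C$ at random, and draw uniformly one of the $k$ receivers $u$ and one of the $F$ positions $i$. The set of files that $u$ stores at $(u,i)$ has exactly the law of $A$. Hence $U=(\mathbf C,u,i,U_i)$ is admissible in Definition 2. By concavity of $\Delta^{1/4}$, for large $F$,
$$(p_1\ell_1+e_k',\ p_2\ell_2+e_k')\in\mathcal R_g,$$
where $e_k'\to0$ does not depend on $n$, $J$, $B$ or $g$.

The numbers $\ell_1,\ell_2$ are the same for every $g$. Therefore
$$\ell_1+\ell_2\ge R_\infty-e_k'(1/p_1+1/p_2).$$
Let $\min\{n,J\}\to\infty$ and then $k\to\infty$. Together with (1), this proves both claims. ∎

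### C. Converse for Theorem 2

For the source of Theorem 2, $\kappa$ can be exponential in $G$. To obtain a universal constant, we simulate all caches from one fresh noisy observation of the originals. The comparison uses reverse hypercontractivity, whose use in converses was developed in [19].

**Lemma 5.** *Let $(Y_i,Z_i)$ be independent finite pairs with $Z_i\sim\mu_i$ and $\mathbb P(Z_i=z\mid Y_i)\ge\alpha\mu_i(z)$ for all $z$, where $0<\alpha<1$. Then every $\varphi\ge0$ satisfies*
$$\mathbb E\log\mathbb E[\varphi(Z)\mid Y]\ge\frac1\alpha\log\mathbb E\,\varphi(Z)^\alpha .$$

*Proof.* Let $\Lambda=\bigotimes_i\big((1-\alpha)\mathrm{Id}+\alpha\mathbb E_{\mu_i}\big)$. Mossel, Oleszkiewicz and Sen [20, Cor. 1.11] show, with exponents $0$ and $\alpha$, that
$$\mathbb E\log\Lambda\varphi(Z)\ge\alpha^{-1}\log\mathbb E\,\varphi(Z)^\alpha$$
for positive $\varphi$. This extends to $\varphi\ge0$ by continuity.

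Write the channel from $Y_i$ to $Z_i$ as $(1-\alpha)\Gamma_i'+\alpha\mu_i$. The channel $\Gamma_i'$ also maps the law of $Y_i$ to $\mu_i$. With $\Gamma'=\bigotimes_i\Gamma_i'$, we have $\mathbb E[\varphi(Z)\mid Y]=(\Gamma'\Lambda\varphi)(Y)$, and Jensen's inequality finishes the proof. ∎

*Proof of the lower bound in Theorem 2.* Select all $n$ receivers, put $t=np\ge1$, and let $\Theta$ now denote the array of original bits.

*1) Two standard bounds.* Let $\Sigma$ be a constant or $\Theta$. Revealing the caches and the decoded files one receiver at a time, as in [4], gives
$$I(X;W)\ge\sum_{u=1}^nH(W_{f_u}\mid Z_1,\dots,Z_u,W_{f_1},\dots,W_{f_{u-1}},\Sigma)-o(F).$$
The $u$th term has mean at least $(1-Gp)^uF$ in the first case, and $h(\varepsilon)(1-p)^uF$ in the second. For $x\le1/2$ and $nx\ge1$, we have $\sum_{u=1}^n(1-x)^u\ge0.3/x$. Hence
$$R^*(\mathbf f)\ge0.3\max\{1/(Gp),\ h(\varepsilon)/p\}.\tag{8}$$

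Choose a universal $\varepsilon_0\in(0,1/8]$ such that $8h(\varepsilon)\le\varepsilon^{1/3}h(\varepsilon^{1/3})$ for all $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$, (8) proves the theorem. Assume from now on that $\varepsilon\le\varepsilon_0$, and set
$$\alpha=\min\{(t\varepsilon)^{1/3},1/2\},\qquad\theta=\varepsilon/(4\alpha).$$
Then $\alpha\ge\varepsilon^{1/3}$, $\theta\le1/16$ and $2h(\varepsilon)/\alpha\le h(\alpha)/4$.

*2) A fresh observation.* Flag each position independently with probability $\theta$. Let $Y$ record the flags, the original bit at every unflagged position, and the original bit plus fresh Bernoulli$(\alpha)$ noise at every flagged position. Given $Y$, the original bits are independent, with mean entropy $\theta h(\alpha)\le h(\theta\alpha)\le h(\varepsilon)$.

Let the channel $\Gamma$ flip the recorded bit with probability $\alpha$ at a flagged position. At an unflagged position, let it flip with probability
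$$\varepsilon'=\frac{\varepsilon(1+\alpha)}{2(1-\theta)}\in[\varepsilon/2,\varepsilon].$$
Its output differs from the original with probability $2\theta\alpha(1-\alpha)+(1-\theta)\varepsilon'=\varepsilon$. Given the original bit, $\Gamma$ satisfies the hypothesis of Lemma 5. Indeed, at a flagged position both outputs have probability at least $\alpha$. At an unflagged one, $\varepsilon'\ge\alpha\varepsilon$ and $1-\varepsilon'\ge1-\varepsilon$.

*3) Replacing a cache.* Let $K_u$ be the set of positions of family $u$ where receiver $u$ stores nothing. Let $D_u$ contain the other positions of family $u$, and all positions of other families where $u$ stores at least two symbols. Write $\Xi=\Theta_{K_u}$, and let $Y^u$ be $Y$ outside $K_u$.

From $(Y^u,\Theta_{D_u})$, simulate a cache $\tilde Z_u$ by adding fresh noise to $\Theta$ on $D_u$ and applying $\Gamma$ at the other stored positions. Given $\Theta$, it has the same law as $Z_u$.

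Let $\varphi_{\xi,x}(z)=\mathbb P(\Xi=\xi\mid X=x,Z_u=z)$, using any distribution on $\xi$ where this is undefined. For each $x$, the expression $\mathbb E[\varphi_{\xi,x}(\tilde Z_u)\mid Y^u,\Theta_{D_u}]$ is a distribution on $\xi$. Its expected logarithmic loss, at $(\xi,x)=(\Xi,X)$, is therefore at least $H(\Xi\mid X,Y^u,\Theta_{D_u})$.

Condition on $(\Theta,X)$. Let $\mu$ be the law of $Z_u$ given $\Theta$, and $\nu$ its law given $(\Theta,X)$. Since $Y-\Theta-X$ is a Markov chain, Lemma 5 bounds the conditional loss by the left side of
$$-\frac1\alpha\log\mathbb E_\mu\varphi_{\Xi,X}^\alpha\le-\mathbb E_\nu\log\varphi_{\Xi,X}+\frac1\alpha D(\nu\|\mu).$$
This inequality is the Donsker–Varadhan bound. Averaging gives
$$H(\Xi\mid X,Y^u,\Theta_{D_u})\le H(\Xi\mid X,Z_u)+\frac1\alpha I(X;Z_u\mid\Theta).$$

By (2), $H(\Xi\mid X,Z_u)\le Fh(\varepsilon)+o(F)$. As in (4), we also have $I(\Xi;\Theta_{D_u}\mid X,Y^u)\le I(X;\Theta_{D_u\cup K_u}\mid Y)$. Thus
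$$H(\Xi\mid X,Y^u)\le Fh(\varepsilon)+\frac1\alpha I(X;Z_u\mid\Theta)+I(X;\Theta_{D_u\cup K_u}\mid Y)+o(F).\tag{9}$$

On $K_u$, the variable $Y$ reveals all unflagged bits, and the flags are independent of $(\Xi,X,Y^u)$. The chain rule then gives $H(\Xi\mid X,Y)\le\theta H(\Xi\mid X,Y^u)$. Consequently,
$$I(X;\Theta_{K_u}\mid Y)\ge\theta\big(h(\alpha)|K_u|-H(\Xi\mid X,Y^u)\big).\tag{10}$$

*4) Averaging.* Put $\rho=\mathbb E_{\mathbf C}I(X;W)/(nF)$. For $d\sim\mathrm{Bin}(n,p)$,
$$\mathbb E(d-3t)_+\le\mathbb E\,2^{d-3t}\le(e/8)^t\le1/G .$$
Each of the $nGF$ symbols is stored by $\mathrm{Bin}(n,p)$ receivers. Each of the $nF$ positions lies in $1+\mathrm{Bin}(n-1,p')$ of the sets $D_u\cup K_u$, where $p'\le G^2p^2\le p$. So (3) yields
$$\mathbb E\sum_uI(X;Z_u\mid\Theta)\le nF\big(3t\rho+h(\varepsilon)\big),$$
$$\mathbb E\sum_uI(X;\Theta_{D_u\cup K_u}\mid Y)\le nF\big(4t\rho+h(\varepsilon)\big).$$

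The sets $K_u$ are disjoint, so the left sides of (10) sum to at most $I(X;W)$. Also, $\mathbb E|K_u|\ge F/2$. Combining these facts with (9) and $\alpha\le1/2$, and omitting terms that vanish as $F\to\infty$, we get
$$\rho\ge\theta\Big(\frac{h(\alpha)}2-\frac{2h(\varepsilon)}\alpha-\frac{5t\rho}\alpha\Big).$$
It follows that
$$\rho\Big(1+\frac{5t\varepsilon}{4\alpha^2}\Big)\ge\frac{\theta h(\alpha)}4\ge\frac\varepsilon{16}\log\frac1\alpha .$$

If $t\varepsilon\le1/8$, the bracket is at most $2$. Using $h(x)\le2x\log(1/x)$ for $x\le1/2$, we obtain $n\rho\ge h(t\varepsilon)/(192p)$. If $t\varepsilon>1/8$, the bracket is at most $13t\varepsilon$, and $n\rho\ge1/(208p)$. Together with (8), this proves the lower bound. ∎

## V. Examples and Discussions

**A discontinuity at exact duplication.** For the source of Theorem 2, Corollary 1 gives $R_\infty\ge(1-p)^G/p$ for every $\varepsilon>0$. At $\varepsilon=0$, Lemma 1 achieves $(1-p)^G/(1-(1-p)^G)$. The ratio of these two rates tends to $G$ as $p\to0$. Within its range, Theorem 2 shows that all but a constant factor of this advantage is lost once the group size $np$ reaches $1/\varepsilon$.

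**Joint entropies do not determine the rate.** Take the pair of Example 1, and put $\delta=h(\varepsilon)$. Corollary 1 gives
$$R_\infty=(1-\delta)\frac{(1-p)^2}p+\delta\,\frac{1-p}p .$$
Compare this with two files that have a common part of entropy $1-\delta$ and independent private parts of entropy $\delta$. Every set of packets has the same entropy in both libraries. Yet for the second library, Lemma 1 achieves
$$(1-\delta)\frac{(1-p)^2}{2p-p^2}+\delta\,\frac{1-p}p .$$
For $p=0.1$ and $\varepsilon=0.01$, the two rates are about $8.17$ and $4.65$, while independent files need $9$. Hence no converse that uses only the joint entropies of the packets can prove Theorem 1.

**When substitution helps.** For the same noisy pair with $p_1\ge p_2$, the region $\mathcal R_1$ consists of the nonnegative pairs with $a+b\ge H(V_1\mid O)$. It contains $\mathcal R_2$, because $H(V_2\mid O)-H(V_1\mid O)=\delta(p_1-p_2)\ge0$. Mrs. Gerber's lemma [14] then gives
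$$R_\infty=(1-p_2)\left[\frac{p_1\delta}{p_2}+(1-p_1)\min_{0\le x\le1/2}\Big(\frac{1-h(x)}{p_1}+\frac{h(x*\varepsilon)}{p_2}\Big)\right].$$

The value $x=1/2$ means that no helper is sent. It is optimal exactly when $p_2/p_1\ge(1-2\varepsilon)^2$, the strong data processing constant of this source [21]. The value $x=0$ means sending the whole substitute. It is never optimal, since the derivative there is $-\infty$.

Unequal fractions can pay even for symmetric files. With $\varepsilon=0.01$, the choice $(p_1,p_2)=(0.16,0.04)$ uses the same memory as $p=0.1$ and gives $R_\infty<7$.

**The cost of refinement.** In [1], substituting a constant fraction of the packets costs order $n\delta$ in refinements. For the source of Theorem 2, this is of order $n\varepsilon\log(1/\varepsilon)$. When $np\varepsilon\le1/2$, the corresponding term of the optimal rate is of order $n\varepsilon\log(1/(np\varepsilon))$. In the range of that theorem, better codes can therefore improve only the logarithm in this term.

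## VI. Conclusion

For independent families with a strictly positive joint distribution, inexact copies in uncoded caches add only a bounded amount to the coded multicast gain. Under CA-RAP placement with at most one preferred file per family, the optimal large-network rate is the value of a helper source coding problem. It is attained by a scheme that cancels interference with exact copies only, so that restriction in [1] costs nothing in the limit. The optimal scheme departs from [1] by compressing the substitutes and multicasting the refinements.

The exact limit remains open when a family has several preferred files, or when $P$ has zeros. Our converses do not apply to coded placement.
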